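\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\oO}{\overline{\Omega}}
\newcommand{\oy}{\overline{y}}
\newcommand{\eps}{\varepsilon}

\title{Exact Convergence Conditions for Monotone Polynomial Estimators of Nonlinearly Parameterized Regressions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The noise-free regression $y(t)=\Omega(t)\Theta(\theta)$ with $q$ unknown parameters is considered. Glushchenko and Lastochkin obtained division-free, elementwise monotone and exponentially convergent estimates of $\theta$ under finite excitation and a linearizability assumption. We replace both hypotheses by a necessary and sufficient condition for the class of time-invariant polynomial estimators that are monotone for all regressors and initial values. For every mapping $\Theta$ this class contains a law with the following property: whenever some member of the class, of any order, changes a component of its estimate at all, the same component of our estimate converges exponentially, at a rate chosen by the designer. For general $\Theta$ the polynomials entering the law are only shown to exist, and its adaptive gains may be unbounded. For polynomial, generically injective $\Theta$ on a dense domain, and $\theta$ outside a proper algebraic set, we give explicit polynomials, prove that the gains are bounded, and find the exact excitation condition. Almost every excitation subspace of dimension $q+1$ satisfies it, however many entries $\Theta$ has. Dimension $q$ never suffices, unless the image of $\Theta$ lies in a $q$-dimensional affine subspace.
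\end{abstract}

\section{Introduction}
Models of physical systems are often linear in $p$ coefficients $\Theta(\theta)$ that depend nonlinearly on $q$ physical parameters $\theta$. When the estimates of $\theta$ are fed to a controller, it is desirable that no error component ever grows and that no division by an estimated quantity occurs.

Dynamic regressor extension and mixing (DREM) \cite{ABOP} provides such transients for linear regressions. Its nonlinear versions \cite{ABOP,OGNPR,ORA} require a part of $\Theta$ to be a monotone operator, possibly after a change of variables. The work closest to ours is that of Glushchenko and Lastochkin \cite{GL}. Under their linearizability assumption the data are converted, without division, into equations $\cY_\theta=\cM\theta$ with a scalar regressor $\cM$. Their Theorem 1 states that a gradient law for these equations is elementwise monotone and converges exponentially if the regressor is finitely exciting. The same kind of assumption underlies the observers \cite{GL2,GL3}. This theorem has three limitations.
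\begin{enumerate}
\item[\textbf{L1.}] If the conversion uses only additions and multiplications, as in the examples of \cite{GL}, then $\theta$ must be a rational function of $\Theta(\theta)$. This excludes mappings as simple as $\theta+\theta^5$.
\item[\textbf{L2.}] All $p$ directions must be excited, although there are only $q$ unknowns.
\item[\textbf{L3.}] The convergence rate depends on $\theta$ and on the excitation level, and can be arbitrarily small.
\end{enumerate}

For linear regressions, finite excitation is equivalent to identifiability \cite{WOBRY}, so under partial excitation only a part of the information can be recovered \cite{Cao,GL4}. A nonlinear parameterization changes this. Breiding et al.\ \cite{BGMV} show that $q+1$ generic linear measurements determine a generic point of a $q$-dimensional variety, but this uniqueness result does not provide an estimation law. Bastin et al.\ \cite{BBCG} estimate $\theta$ directly and describe convergence domains. Yi et al.\ \cite{YFO} recover identifiable parameters from a nonlinear least-squares problem. Neither result gives elementwise monotonicity. The idea of rearranging an identifiable model as a linear regression goes back to Ljung and Glad \cite{LG}.

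In this paper we determine what monotone estimators built from integrators, additions and multiplications can achieve on noise-free data. Theorem~\ref{t1} holds for an arbitrary $\Theta$. It shows that one such estimator converges whenever any of them does, with an assignable rate. It contains the theorem of \cite{GL} and removes \textbf{L3}. Theorem~\ref{t2} makes the design explicit for polynomial, generically injective $\Theta$. For $\theta$ outside a proper algebraic set, it removes \textbf{L1} and replaces \textbf{L2} by the exact excitation condition. An example shows that the exceptional set cannot be avoided.

\medskip\noindent\textbf{Notation and Definitions.} The Euclidean norm and the induced matrix norm are denoted by $\|\cdot\|$, and the adjugate by $\operatorname{adj}$. Kernels of real matrices are taken over $\C$. A proper algebraic set is the common zero set of polynomials that are not all zero. A mapping on $\R^q$ is \emph{generically injective} if it is injective outside such a set. Regressors are piecewise continuous. The letter $c$ stands for positive constants that do not depend on $t$ and may change from line to line.

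\begin{definition}
A regressor is finitely exciting ($\Omega\in\mathrm{FE}$) if $\int_{t_0}^{t_e}\Omega^{\rm T}(\tau)\Omega(\tau)\,d\tau$ is positive definite for some $t_e>t_0$.
\end{definition}

\section{Problem Statement}
Let
\begin{equation}\label{reg}
y(t)=\Omega(t)\Theta(\theta),\qquad t\ge t_0,
\end{equation}
where $y\in\R^n$ and $\Omega\in\R^{n\times p}$ are measured, the set $D\subset\R^q$ and the mapping $\Theta:D\to\R^p$ are known, and $\theta\in D$ is unknown. With $\tilde\theta=\hat\theta-\theta$, the goals are those of \cite{GL}:
\begin{subequations}
\begin{gather}
\tilde\theta(t)\to0\quad\text{exponentially},\label{ga}\\
|\tilde\theta_i(t)|\ \text{is nonincreasing for each } i=1,\dots,q.\label{gb}
\end{gather}
\end{subequations}

\begin{definition}\label{d:est}
A \emph{polynomial estimator} is a system of any finite order
\[
\dot x=f(x,\Omega,y),\qquad x(t_0)=g(\hat\theta_0),\qquad \hat\theta=h(x),
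\]
where $f,g,h$ are polynomial mappings and $h(g(\hat\theta_0))=\hat\theta_0$. It is \emph{monotone} if \eqref{gb} holds on the interval of existence for every $\theta\in D$, every regressor and every $\hat\theta_0\in\R^q$.
\end{definition}

Exponentials and sinusoids of time are admissible, since additional states can generate them. As in \cite{GL}, we use the extension
\begin{equation}\label{ext}
\dot{\oy}=e^{-\sigma(t-t_0)}\Omega^{\rm T}y,\qquad
\dot{\oO}=e^{-\sigma(t-t_0)}\Omega^{\rm T}\Omega,\qquad
\oy(t_0)=0,\quad\oO(t_0)=0,
\end{equation}
with $\sigma>0$, for which $\oy=\oO\Theta(\theta)$.

The problem is to find all triples $(\theta,\Omega(\cdot),\hat\theta_0)$ for which some monotone polynomial estimator converges, and one estimator that achieves \eqref{ga} for all of them.

\section{Main Result}
A monotone estimate does not need a linear equation for $\theta_i$. It needs to know on which side of it $\theta_i$ lies.

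\begin{definition}
A real polynomial $P(s,N,v)$ in $s\in\R$, $N\in\R^{p\times p}$, $v\in\R^p$ is a \emph{sign polynomial} for $\theta_i$ if
\begin{equation}\label{sign}
(s-\theta_i)\,P\big(s,N,N\Theta(\theta)\big)\ge0\qquad\text{for all } s,\ N\text{ and }\theta\in D.
\end{equation}
\end{definition}

By continuity in $s$, we have $P(\theta_i,N,N\Theta(\theta))=0$. Other real zeros in $s$ are allowed.

\medskip\noindent\textbf{Example.} Let Assumption 1 of \cite{GL} hold on $D$ with polynomial mappings $\mathcal T_{\mathcal G},\mathcal T_{\mathcal S}$. Then $\cM$ and $\cY_\theta$ are polynomials in $(\oO,\oy)$, and the law of \cite{GL} is a monotone polynomial estimator. The expression
\begin{equation}\label{old}
P_i=\cM(\cM s-\cY_{\theta,i})
\end{equation}
equals $\cM^2(s-\theta_i)$ on the data, so it is a sign polynomial of degree one in $s$.
\medskip

Let $P_1,\dots,P_q$ be sign polynomials of degree at most $m\ge1$ in $s$. Their coefficients with respect to $s$ are accumulated by
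\begin{equation}\label{acc}
\partial_t\cP_i(t,s)=e^{-\sigma(t-t_0)}P_i\big(s,\oO(t),\oy(t)\big),\qquad\cP_i(t_0,s)=0.
\end{equation}
The gradient-type law $\dot{\hat\theta}_i=-\gamma\cP_i(t,\hat\theta_i)$ is monotone, but it can stall at a zero of $\cP_i$ other than $\theta_i$. We therefore average $\cP_i$ over a window of signed length $\eps_i$ ahead of the estimate, and let a longer window adjust this length. With $K=3(m+1)^2$ and $\rho>0$, the law is
\begin{equation}\label{law}
\begin{aligned}
\dot{\hat\theta}_i&=-\gamma_iA_i, & A_i&=\int_0^1\cP_i(t,\hat\theta_i+\lambda\eps_i)\,d\lambda,\\
\dot\eps_i&=-\gamma_iB_i, & B_i&=\int_0^K\cP_i(t,\hat\theta_i+\lambda\eps_i)\,d\lambda,\\
\dot\gamma_i&=\gamma_i(\rho-\gamma_iC_i),\qquad & C_i&=\int_0^K\partial_s\cP_i(t,\hat\theta_i+\lambda\eps_i)\,d\lambda,
\end{aligned}
\end{equation}
where $\hat\theta(t_0)=\hat\theta_0$, $\eps_i(t_0)=0$ and $\gamma_i(t_0)=\gamma_0>0$. The integrals are evaluated offline. They are polynomials in the states, so \eqref{ext}, \eqref{acc}, \eqref{law} is a polynomial estimator. The equation for $\gamma_i$ is modelled on the gain of least squares with forgetting.

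We first analyse one channel. The index $i$ is dropped and the estimate is denoted by $s(t)$.

\begin{proposition}\label{p1}
Let $\cP(t,s)$ be a polynomial of degree at most $m$ in $s$ with coefficients continuous in $t$. Suppose that $\cP(t_0,\cdot)=0$, that $(s-\theta)\cP(t,s)\ge0$, and that $|\cP(t,s)|$ is nondecreasing in $t$ for every $s$. Then the solution of \eqref{law} with $s(t_0)=s_0$ has the following properties.
\begin{enumerate}
\item[(i)] It exists for all $t\ge t_0$, $|s-\theta|$ is nonincreasing, and $|\eps|\le|s-\theta|$.
\item[(ii)] If $\cP(t,s_0)\ne0$ for some $t$, then $|s(t)-\theta|\le c\,e^{-\rho(t-t_0)/\kappa}$, where $\kappa>0$ depends only on $m$.
\item[(iii)] If $s(t)\to\theta$ and $\partial_s\cP(t,\theta)>0$ for some $t$, then $\gamma$ is bounded.
\end{enumerate}
\end{proposition}

\begin{proof}
We use two classical inequalities for real polynomials $Q$ of degree at most $m$:
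\begin{equation}\label{ineq}
\max_{[0,K]}|Q|\le\frac{(m+1)^2}{K}\int_0^K|Q|,\qquad
|Q(\lambda)|\le c_0(1+|\lambda|)^m\int_0^1|Q|,
\end{equation}
with $c_0=c_0(m)$. The second is equivalence of norms. The first is Nikolskii's inequality: expansion in Legendre polynomials gives $\max Q^2\le\frac{(m+1)^2}{K}\int_0^KQ^2$, and $\int Q^2\le\max|Q|\int|Q|$. Note that $\gamma>0$ as long as the solution exists.

\emph{Step 1: waiting.} Let $t_1=\sup\{t:\cP(t,s_0)=0\}$. Up to time $t_1$ we have $s=s_0$, $\eps=0$ and $C=K\partial_s\cP(t,s_0)$. The sign condition makes the derivative nonnegative at every zero of $\cP(t,\cdot)$, so $\dot\gamma\le\rho\gamma$. If $t_1=\infty$, this proves (i), and (ii) is void.

In Steps 2--4 let $t_1<\infty$, so that $s_0\ne\theta$. Replacing $(s,\eps,\theta,\cP(t,\cdot))$ by $(-s,-\eps,-\theta,-\cP(t,-\,\cdot))$ if necessary, assume $s_0<\theta$. Put $\chi=\theta-s$ and $\nu=\chi-\eps$.

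\emph{Step 2: the short window never reaches $\theta$.} Let $[t_1,t_2)$ be the maximal interval on which the solution exists and $\chi,\nu>0$. Write $B=K\cP(t,s)+\beta(t)\eps$ with $\beta$ continuous. Then
\[
\dot\eps=-\gamma\beta\eps-\gamma K\cP(t,s)
\]
is a linear equation with nonnegative forcing, so $\eps\ge0$. If $\eps(t)=0$ at some $t>t_1$, the forcing vanishes on $[t_1,t]$. Then $\eps=0$ and $s=s_0$ there, and $\cP(t,s_0)=0$, contrary to the definition of $t_1$. Thus $0<\eps<\chi$ on $(t_1,t_2)$. Consequently $A\le0$ and $\dot\chi=-\gamma|A|$.

Next, $\dot\nu=\gamma(A+B)$. Regard $A+B$ as a polynomial in $(\nu,\eps)$, and put $Q(\lambda)=\cP(t,s+\lambda\eps)$. For $\nu=0$ and $\eps\ge0$ we have $Q\le0$ on $[0,1]$ and $Q\ge0$ on $[1,K]$. By \eqref{ineq} and the choice of $K$,
\[
(A+B)\big|_{\nu=0}=\int_0^K|Q|-3\int_0^1|Q|\ge0 .
\]
Hence $\dot\nu\ge\beta_1(t)\nu$ on $[t_1,t_2)$, with $\beta_1$ continuous wherever the solution exists. If the solution existed at $t_2$, we would get $\chi(t_2)\ge\nu(t_2)>0$, contradicting maximality. So $t_2$ is the end of the interval of existence.

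\emph{Step 3: the gain.} While $K\eps\le\chi$ we have $B\le0$, so $\eps$ and $K\eps-\chi$ are nondecreasing. Hence there is $t_3\in(t_1,t_2]$ such that $K\eps<\chi$ on $[t_1,t_3)$ and $K\eps\ge\chi$ on $[t_3,t_2)$. Fix $t'\in(t_1,t_3)$. Since $\eps C=Q(K)-Q(0)$ and $|A|=\int_0^1|Q|$, the second inequality in \eqref{ineq} gives
\begin{equation}\label{gain}
\Big|\frac{d}{dt}\ln\gamma-\rho\Big|=\gamma|C|\le c_1\frac{|\dot\chi|}{\eps},\qquad c_1=2c_0(1+K)^m.
\end{equation}
On $[t',t_3)$ we have $\eps\ge\eps(t')$, so $\ln\gamma-\rho t$ is bounded. On $[t_3,t_2)$ we have $Q(0)\le0\le Q(K)$, so $C\ge0$ and $\dot\gamma\le\rho\gamma$. Since $s$ and $\eps$ are bounded, $t_2=\infty$, which proves (i).

By \eqref{gain}, the function $\gamma e^{-\rho t}\chi^{-c_1K}$ is nondecreasing for $t\ge t_3$. Combining the two intervals, we obtain
\begin{equation}\label{low}
\gamma\ge c\,e^{\rho t}\chi^{c_1K},\qquad\eps\ge c\chi\qquad(t\ge t').
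\end{equation}

\emph{Step 4: the rate.} Apply the second inequality in \eqref{ineq} at $\lambda=(s_0-s)/\eps$. As $\eps+s-s_0\le\theta-s_0$, for $t\ge t'$ it yields
\[
0<|\cP(t',s_0)|\le|\cP(t,s_0)|\le c_0\Big(\frac{\theta-s_0}{\eps}\Big)^m|A|.
\]
Together with \eqref{low}, this gives $\dot\chi\le-c\,e^{\rho t}\chi^{\kappa+1}$ with $\kappa=m-1+c_1K$. Therefore $\frac{d}{dt}\chi^{-\kappa}\ge c\,e^{\rho t}$, and (ii) follows by integration.

\emph{Step 5: boundedness.} Under the hypothesis of (iii), $|\cP(t,s)|\ge c|s-\theta|$ for all large $t$ and all $s$ in a fixed neighbourhood of $\theta$. If $s_0=\theta$, this gives $C\ge cK$ for large $t$. Otherwise $t_1<\infty$, and $t_3<\infty$ because $\eps\le\chi\to0$. For large $t$ the points $s<\theta\le s+K\eps$ lie in that neighbourhood, so $\eps C\ge cK\eps$. In both cases $\dot\gamma\le\gamma(\rho-cK\gamma)$ eventually, and $\gamma$ is bounded.
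\end{proof}

The next proposition is the converse: no dynamic extension can do without a sign polynomial. Its proof borrows two known devices, the finitely generated ideal of Lie derivatives (see \cite{NY}) and the bound of a Taylor remainder by finitely many Taylor coefficients (see \cite{FY}).

\begin{proposition}\label{p2}
Suppose that a monotone polynomial estimator, run with some $\theta^*\in D$, some regressor and some $\hat\theta_0$, gives $\hat\theta_i(T)\ne\hat\theta_{0i}$ at a time $T$. Then some sign polynomial for $\theta_i$ is nonzero at $\xi^*=(\hat\theta_{0i},\oO(T),\oy(T))$.
\end{proposition}

\begin{proof}
\emph{Step 1: finitely many inputs.} Let $t$ range over the continuity points of $\Omega$ in $(t_0,T)$. The polynomial vector fields $f(\cdot,\Omega(t),y(t))$ span a finite-dimensional space. Choose instants $t^1,\dots,t^k$ that give a basis of it. Since $\ker\oO(T)\subset\ker\Omega(t^j)$, there are real matrices $H_j$ with $\Omega(t^j)=H_j\oO(T)$, and then $y(t^j)=H_j\oy(T)$.

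For $\xi=(s,N,v)$ define
\[
f_j(x,\xi)=f(x,H_jN,H_jv),\qquad\eta_0(x,\xi)=h_i(x)-s.
\]
Let $x_0(\xi)$ be the value of $g$ at $\hat\theta_0$ with its $i$th entry replaced by $s$. Let $L_j$ be the Lie derivative in $x$ along $f_j$.

By Hilbert's basis theorem, the ideal of $\R[x,\xi]$ generated by all $L_{j_1}\cdots L_{j_l}\eta_0$, $l\ge0$, is generated by those with $l\le M$, for some $M\ge1$. Collect the latter in a vector $\eta$. Then
\begin{equation}\label{lie}
L_j\eta=R_j\eta
\end{equation}
with polynomial matrices $R_j(x,\xi)$. Put $\bar\eta(\xi)=\|\eta(x_0(\xi),\xi)\|$.

The given run satisfies $\dot x=\sum_ju_j(t)f_j(x,\xi^*)$ with bounded $u_j$. By \eqref{lie}, $\eta$ obeys a linear homogeneous equation along it. Since $\eta_0\neq0$ at time $T$, we conclude that $\bar\eta(\xi^*)>0$.

\emph{Step 2: short test runs.} Let $j_1,\dots,j_b$, $b=kM$, be the list $1,\dots,k$ repeated $M$ times. For $\tau\in[0,\delta]^b$, start at $x_0(\xi)$ and follow $f_{j_1}$ for time $\tau_1$, then $f_{j_2}$ for time $\tau_2$, and so on. Denote the final value of $\eta_0$ by $\varphi(\tau,\xi)$, and put
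\[
\varphi_M(\tau,\xi)=\sum_{|\alpha|\le M}\frac{\tau^\alpha}{\alpha!}\big(L_{j_1}^{\alpha_1}\cdots L_{j_b}^{\alpha_b}\eta_0\big)(x_0(\xi),\xi).
\]

Choose a polynomial $R(\xi)\ge1$ that bounds all $\|f_j\|$ and $\|R_j\|$ on the closed unit ball centred at $x_0(\xi)$. If $b\delta R\le1$, the test run exists and stays in this ball. Along it $\|\eta\|\le3\bar\eta$, by \eqref{lie} and Gronwall's inequality.

Now apply the fundamental theorem of calculus $M+1$ times along the run. This expresses $\varphi-\varphi_M$ as an $(M+1)$-fold iterated integral of Lie derivatives of $\eta_0$ of order $M+1$. Each of them is an entry of some $R_j\eta$, so
\begin{equation}\label{rem}
|\varphi-\varphi_M|\le r_M:=3R\,(b\delta)^{M+1}\bar\eta.
\end{equation}

Every word of length at most $M$ in $1,\dots,k$ is a subsequence of $j_1,\dots,j_b$. Hence every entry of $\eta(x_0(\xi),\xi)$ is a coefficient of $\varphi_M(\cdot,\xi)$. Let $\langle\cdot\rangle$ denote the mean over $[0,\delta]^b$. Rescaling to the unit cube and using equivalence of norms, we get
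\begin{equation}\label{mean}
\langle|\varphi_M|\rangle\ge c_2\delta^M\bar\eta\qquad(0<\delta\le1),
\end{equation}
where $c_2>0$ depends only on $k$ and $M$.

\emph{Step 3: the polynomial.} Fix a constant $\Lambda>\max\{b,\,6b^{M+1}/c_2\}$ and set
\[
\delta=\frac1{\Lambda R(\xi)},\qquad P(\xi)=-\delta^{-M}\langle\varphi_M(\cdot,\xi)\rangle.
\]
Only nonnegative powers of $1/\delta$ occur in $P$, so $P$ is a polynomial.

Let $v=N\Theta(\theta)$ with $\theta\in D$. Each test run is then a run of the estimator for this $\theta$, with a piecewise constant regressor taking the values $H_jN$. Monotonicity gives $|s+\varphi-\theta_i|\le|s-\theta_i|$. If $s\le\theta_i$, it follows that $\varphi\ge0$ on the cube. By \eqref{rem} and \eqref{mean},
\[
\langle\varphi_M\rangle\ge\langle|\varphi|\rangle-r_M\ge\langle|\varphi_M|\rangle-2r_M\ge\Big(c_2-\frac{6b^{M+1}}{\Lambda}\Big)\delta^M\bar\eta.
\]
If $s\ge\theta_i$, the same bound holds for $-\langle\varphi_M\rangle$. Thus $P$ satisfies \eqref{sign}. Taking $\theta=\theta^*$ and using $\bar\eta(\xi^*)>0$, we obtain $P(\xi^*)\ne0$.
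\end{proof}

\begin{theorem}\label{t1}
Let $D\subset\R^q$ and $\Theta:D\to\R^p$ be arbitrary.
\begin{enumerate}
\item[(a)] For any sign polynomials $P_i$ of degree at most $m$ in $s$, the system \eqref{ext}, \eqref{acc}, \eqref{law} is a monotone polynomial estimator whose solutions exist for all $t\ge t_0$. If
\begin{equation}\label{cond}
P_i\big(\hat\theta_{0i},\oO(t_e),\oy(t_e)\big)\ne0\quad\text{for some }t_e>t_0,
\end{equation}
then $|\tilde\theta_i(t)|\le c\,e^{-\rho(t-t_0)/\kappa}$. The constant $c$ depends on the run, while $\kappa$ depends only on $m$.
\item[(b)] There are sign polynomials $P_1^*,\dots,P_q^*$, depending only on $\Theta$ and $D$, such that \eqref{cond} holds with $P_i=P_i^*$ for every triple $(\theta,\Omega(\cdot),\hat\theta_0)$ for which some monotone polynomial estimator changes $\hat\theta_i$.
\end{enumerate}
Consequently, if $\hat\theta_{0i}\ne\theta_i$, condition \eqref{cond} for $P_i^*$ is necessary and sufficient for the existence of a monotone polynomial estimator with $\tilde\theta_i(t)\to0$.
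\end{theorem}

\begin{proof}
(a) For fixed $s$, the right-hand side of \eqref{acc} is at all times either zero or of the sign of $s-\theta_i$. Hence $\cP_i$ satisfies the hypotheses of Proposition~\ref{p1}. By continuity, \eqref{cond} gives $\cP_i(t_e,\hat\theta_{0i})\ne0$.

(b) The ideal generated by all sign polynomials for $\theta_i$ is generated by finitely many of them. Let $P_i^*$ be their sum, which is again a sign polynomial. At a point $(s,N,N\Theta(\theta))$ with $\theta\in D$, no two summands have opposite signs. So if $P_i^*$ vanishes there, all the generators vanish, and hence every sign polynomial does. Proposition~\ref{p2} now gives \eqref{cond} with $t_e=T$.
\end{proof}

Under the hypotheses of \cite[Theorem 1]{GL} one has $\cM(t_e)\ne0$. Part (a) applied to \eqref{old} then yields both goals, with a rate $\rho/\kappa$ that is independent of $\theta$ and of the excitation level. The gains are bounded by Proposition~\ref{p1}(iii). The same conclusion holds if $\cM$ and $\cY_\theta$ are continuous but not polynomial functions of the data, since Proposition~\ref{p1} uses only the polynomial dependence on $s$.

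\medskip
We now let $\Theta$ be a polynomial mapping on $\R^q$ and construct sign polynomials explicitly. The symbol $\vartheta$ denotes a free parameter variable. Let $X\subset\C^p$ be the Zariski closure of $\Theta(\C^q)$. Let $\Sigma_\theta$ be the Zariski closure of the cone of secants
\[
\big\{\lambda\big(\Theta(\vartheta)-\Theta(\theta)\big):\ \lambda\in\C,\ \vartheta\in\C^q\big\}.
\]
It is irreducible and has dimension at most $q+1$. It contains $X-\Theta(\theta)$. If $\Theta(\theta)$ is a nonsingular point of $X$, it also contains the tangent space there, because tangent vectors are limits of secants. Finite excitation, which means $\ker\oO(t_e)=\{0\}$, will be replaced by
\begin{equation}\label{exc}
\ker\oO(t_e)\cap\Sigma_\theta=\{0\}\quad\text{for some }t_e>t_0.
\end{equation}

To exploit \eqref{exc}, we multiply the regression by products of the unknowns before mixing. This is the Macaulay matrix construction of elimination theory \cite{Laz}. Let $V_\ell$ be the real span of all products of at most $\ell$ entries of $\Theta(\vartheta)$, including the constant $1$. Choose a vector $\Phi(\vartheta)$ whose entries, together with $1$, form a basis of $V_\ell$, and write $\Theta=E_0+E_1\Phi$.

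Stack the vectors $\pi(\vartheta)(N\Theta(\vartheta)-v)$, where $\pi$ runs over the products of at most $\ell-1$ entries of $\Theta$. The result has the form $N_\ell\Phi(\vartheta)-v_\ell$, with $N_\ell$ and $v_\ell$ linear in $(N,v)$. Define
\begin{equation}\label{mix}
\Delta_\ell=\det(N_\ell^{\rm T}N_\ell),\qquad
\cY_\ell=\Delta_\ell E_0+E_1\operatorname{adj}(N_\ell^{\rm T}N_\ell)N_\ell^{\rm T}v_\ell .
\end{equation}
If $v=N\Theta(\theta)$, then $v_\ell=N_\ell\Phi(\theta)$, and so $\cY_\ell=\Delta_\ell\Theta(\theta)$.

\begin{proposition}\label{p3}
For every nonconstant polynomial $\Theta$ there is $\ell$ with the following property. If $\theta\in\R^q$, $\Theta(\theta)$ is a nonsingular point of $X$, and $\ker N\cap\Sigma_\theta=\{0\}$, then $\Delta_\ell(N,N\Theta(\theta))>0$. If $N$ is invertible, then $\Delta_1(N,N\Theta(\theta))>0$ for every $\theta$.
\end{proposition}

\begin{proof}
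Put $w=\Theta(\vartheta)-\Theta(\theta)$. The elements of $V_\ell$ that vanish at $\theta$ form a space $V_\ell^0$, spanned by the monomials in $w$ of degrees $1,\dots,\ell$. Let $I_\ell\subset V_\ell^0$ be the span of the entries of all $\pi Nw$ with $\pi\in V_{\ell-1}$. Then $\Delta_\ell>0$ if and only if $I_\ell=V_\ell^0$. This proves the last claim.

Multiplication by $V_1$ shows that $I_\ell=V_\ell^0$ implies $I_{\ell+1}=V_{\ell+1}^0$. So the algebraic sets $\{(N,\theta):\Delta_\ell=0\}$ decrease with $\ell$, and by Hilbert's basis theorem they stabilize. It is therefore enough to find an $\ell$ for each pair $(N,\theta)$ separately.

By the homogeneous Nullstellensatz there is $\ell_0$ such that, on $\Sigma_\theta$, each monomial in $z\in\C^p$ of degree $l\ge\ell_0$ is a combination of the entries of $Nz$ with coefficients of degree $l-1$. Substitute $z=w$ and take real parts. This shows that each monomial in $w$ of degree $l\ge\ell_0$ lies in $I_l$.

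In the algebra $\bigcup_lV_l$ consider the ideals $I=\bigcup_lI_l$ and $J=\bigcup_lV_l^0$. We have just shown that $J^{\ell_0}\subset I$. The tangent space of $X$ at $\Theta(\theta)$ meets $\ker N$ only at zero. Hence all linear forms are spanned by the rows of $N$ and the differentials at $\Theta(\theta)$ of real polynomials $F$ vanishing on $X$. Expanding the identities $F(\Theta(\theta)+w)=0$, we obtain $J\subset I+J^2$. By iteration, $J\subset I+J^{\ell_0}=I$.

Thus the finitely many monomials in $w$ of degrees $1,\dots,\ell_0-1$ also lie in $I_\ell$ for large $\ell$, and then $I_\ell=V_\ell^0$.
\end{proof}

Suppose that $\Theta$ is generically injective. By the rank theorem its Jacobian has rank $q$ somewhere. So $\dim X=q$, and each $\vartheta_i$ is algebraic over the field generated by the entries of $\Theta(\vartheta)$. Elimination provides a real polynomial
\[
\mu_i(s,z)=a_i(z)s^{m_i}+\text{lower powers of }s,\qquad
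\mu_i(\vartheta_i,\Theta(\vartheta))\equiv0,\quad a_i(\Theta(\vartheta))\not\equiv0,
\]
with the least possible $m_i$. A rational inverse is the case in which all $m_i=1$. The parity argument in the next proof is classical; for mappings $\R^q\to\R^q$ see Campbell \cite{Cam}.

\begin{proposition}\label{p4}
Let $\Theta$ be polynomial and generically injective. For real $\theta$ outside a proper algebraic set,
\[
a_i(\Theta(\theta))\,\mu_i(s,\Theta(\theta))=(s-\theta_i)\,u(s),
\]
where the polynomial $u$ is positive on $\R$.
\end{proposition}

\begin{proof}
Let $\Theta$ be injective on $\{\theta\in\R^q:d(\theta)\ne0\}$, where $d$ is a nonzero real polynomial. Put $U=\{\vartheta\in\C^q:d(\vartheta)\ne0\}$, and let $W$ be the Zariski closure of $\{(\vartheta_i,\Theta(\vartheta)):\vartheta\in U\}$.

The maps $U\to W\to X$ are dominant maps of irreducible $q$-dimensional complex varieties. The number of points in a general fibre of such a map equals the degree of the extension of function fields \cite[Lecture 7]{Har}. Let $n_i$ be this degree for the first map. For the second it is $m_i$, because the real and imaginary parts of a complex relation between $\vartheta_i$ and $\Theta(\vartheta)$ are real relations.

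Hence, for real $\theta$ outside a proper algebraic set, $d(\theta)a_i(\Theta(\theta))\ne0$, the point $\Theta(\theta)$ has exactly $m_i$ preimages in $W$, and each of these has exactly $n_i$ preimages in $U$. The preimages in $W$ give $m_i$ distinct roots of $\mu_i(\cdot,\Theta(\theta))$. So these are all its roots, and they are simple.

Conjugation permutes the $n_im_i$ preimages in $U$, and $\theta$ is the only real one. Therefore $n_i$ is odd. The $n_i$ points above a real root are also permuted by conjugation, so one of them is real and equals $\theta$. Thus $\theta_i$ is the only real root. The quotient $u$ has no real zeros, and its leading coefficient is $a_i(\Theta(\theta))^2>0$.
\end{proof}

Choose $k_i$ larger than the degree of $a_i\mu_i$ in $z$, and set
\begin{equation}\label{expl}
P_i(s,N,v)=\Delta_\ell^{k_i}\,a_i\big(\cY_\ell/\Delta_\ell\big)\,\mu_i\big(s,\cY_\ell/\Delta_\ell\big).
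\end{equation}
The denominators cancel symbolically, so $P_i$ is a polynomial.

\begin{theorem}\label{t2}
Let $\Theta$ be polynomial and let $D$ be dense in $\R^q$.
\begin{enumerate}
\item[(a)] If $\Theta$ is not generically injective, there is an index $i$ such that no monotone polynomial estimator ever changes $\hat\theta_i$.
\end{enumerate}
If $\Theta$ is generically injective, then \eqref{expl} are sign polynomials. Moreover, there are $\ell$ and a proper algebraic set $Z$, depending only on $\Theta$, such that the following holds for every $\theta\in D\setminus Z$.
\begin{enumerate}
\item[(b)] If \eqref{exc} holds, the estimator \eqref{ext}, \eqref{acc}, \eqref{law}, \eqref{expl} achieves \eqref{ga} and \eqref{gb} from every $\hat\theta_0$, with rate $\rho/\kappa$ and bounded gains. All its states are bounded if $\Omega$ is bounded.
\item[(c)] If \eqref{exc} fails, every monotone polynomial estimator gives $\hat\theta(t)\equiv\hat\theta_0$.
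\item[(d)] Let $q+1\le r\le p$. For almost every $r$-dimensional subspace of $\R^p$, condition \eqref{exc} holds whenever this subspace is the range of some $\oO(t_e)$. If $X$ is not an affine subspace and $\operatorname{rank}\oO(t)\le q$ for all $t$, then \eqref{exc} fails.
\end{enumerate}
\end{theorem}

\begin{proof}
By continuity, \eqref{sign} extends from $D$ to $\R^q$. Every sign polynomial $P$ for $\theta_i$ then has the following property, for real $\theta$, $\vartheta$ and $N$:
\begin{equation}\label{twin}
N\Theta(\vartheta)=N\Theta(\theta),\quad\vartheta_i\ne\theta_i\quad\Longrightarrow\quad P(\cdot,N,N\Theta(\theta))\equiv0 .
\end{equation}
Indeed, for $s$ between $\theta_i$ and $\vartheta_i$ this polynomial is both nonnegative and nonpositive.

(a) Suppose that each component is changed in some run of some monotone polynomial estimator. Proposition~\ref{p2} gives sign polynomials $P_i$ and points $(s_i,N^i)$ such that the polynomials $d_i(\theta)=P_i(s_i,N^i,N^i\Theta(\theta))$ are nonzero. By \eqref{twin}, $\Theta$ is injective where $d_1\cdots d_q\ne0$.

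(b) For $v=N\Theta(\theta)$, the polynomial \eqref{expl} equals $\Delta_\ell^{k_i}a_i(\Theta(\theta))\mu_i(s,\Theta(\theta))$, and $\Delta_\ell\ge0$. By Proposition~\ref{p4}, it satisfies \eqref{sign} for a dense set of $\theta$, and hence for all $\theta$.

Take $\ell$ from Proposition~\ref{p3}. Let $Z$ be the union of the exceptional sets of Proposition~\ref{p4} and the set of $\theta$ for which $\Theta(\theta)$ is a singular point of $X$. For $\theta\notin Z$, condition \eqref{exc} gives $\Delta_\ell>0$ at time $t_e$. So $P_i(\cdot,\oO(t_e),\oy(t_e))$ has the single real zero $\theta_i$, with positive derivative. Theorem~\ref{t1}(a) and Proposition~\ref{p1}(i),(iii) give both goals and the boundedness of $\hat\theta_i,\eps_i,\gamma_i$. For bounded $\Omega$ the right-hand sides of \eqref{ext} and \eqref{acc} are integrable, so the other states are bounded too.

(c) Let $P$ be a sign polynomial for $\theta_i$. For a matrix $H$ and vectors $a,w$ put
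\[
N(H,a,w)=H\big((a^{\rm T}w)I_p-wa^{\rm T}\big),
\]
where $I_p$ is the identity matrix. Then $N(H,a,w)w=0$. By \eqref{twin}, the equality
\begin{equation}\label{van}
P\big(s,\,N(H,a,w),\,N(H,a,w)\Theta(\theta)\big)=0
\end{equation}
holds for $w=\lambda(\Theta(\vartheta)-\Theta(\theta))$ and all real $s,H,a,\lambda,\vartheta$ with $\vartheta_i\ne\theta_i$. It is polynomial in these variables, so it holds for all their complex values. Hence it holds for all $w\in\Sigma_\theta$.

If \eqref{exc} fails, then for each $t>t_0$ there is a nonzero $w\in\Sigma_\theta\cap\ker\oO(t)$. Take $H=\oO(t)$ and $a$ with $a^{\rm T}w=1$, so that $N(H,a,w)=\oO(t)$. By \eqref{van}, all sign polynomials vanish on the data, for all $s$ and $t$. Proposition~\ref{p2} gives the claim.

(d) An algebraic cone of dimension $j$ in $\C^p$ meets every subspace of codimension less than $j$ nontrivially, and it meets a general subspace of codimension at least $j$ only at zero \cite[Lecture 11]{Har}. The real points of a proper algebraic subset of the Grassmannian form a null set. Since $\dim\Sigma_\theta\le q+1$, the first claim follows.

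For the second it suffices to show that $\dim\Sigma_\theta=q+1$. Otherwise the irreducible variety $\Sigma_\theta$ would coincide with each of its closed $q$-dimensional subsets. In particular it would equal both $X-\Theta(\theta)$ and the tangent space, and $X$ would be affine.
\end{proof}

Three qualifications should be noted. The polynomials $P_i^*$ come from Hilbert's basis theorem, and we give no algorithm for them. By Theorem~\ref{t2}, the explicit polynomials \eqref{expl} have the same convergence domain outside $Z$. Next, as in least squares with forgetting, $\gamma_i$ grows while the data are uninformative, and it may be unbounded if $\theta_i$ is a multiple zero of $P_i$. Finally, the negative statements concern the class of Definition~\ref{d:est}, and say nothing about laws that use switching.

\section{Examples}
The examples below are worked out analytically.

\subsection{Academic examples}
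\emph{Neither finite excitation nor a rational inverse.} Let $D=\R$ and
\[
\zeta=\theta+\theta^5,\qquad\Theta(\theta)=(\zeta,\zeta^2,\zeta^3)^{\rm T},\qquad\Omega(t)=\begin{bmatrix}1&\sin t&1+\sin t\end{bmatrix}.
\]
Here $\det\oO\equiv0$, so the scalar regressor used in \cite{GL} vanishes identically. Besides, $\theta$ is not a rational function of $\Theta$. It cannot be expressed in radicals either: $s^5+s$ has four distinct critical values, so the Galois group of $s^5+s-\zeta$ over $\C(\zeta)$ is $S_5$.

For $t>t_0$ the row space of $\oO(t)$ is spanned by $(1,0,1)$ and $(0,1,1)$. With $\varsigma=\vartheta+\vartheta^5$, these rows give the polynomials $(\varsigma-\zeta)F_1$ and $(\varsigma-\zeta)F_2$, where
\[
F_1=\varsigma^2+\zeta\varsigma+\zeta^2+1,\qquad F_2=\varsigma^2+\zeta\varsigma+\zeta^2+\varsigma+\zeta .
\]
A common root would be the real number $1-\zeta$, but $F_1\ge1$ on $\R$. So $F_1$ and $F_2$ are coprime, and their multiples with cofactors of degree at most three span all polynomials in $\varsigma$ of degree at most five. This means that $I_2=V_2^0$, that is, $\Delta_2>0$.

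Let $\cY_{2,1}$ be the first entry of $\cY_2$. Formula \eqref{expl} becomes
\[
P=\Delta_2\big(\Delta_2(s^5+s)-\cY_{2,1}\big),
\]
which equals $\Delta_2^2(s^5+s-\zeta)$ on the data. The law \eqref{law} therefore achieves both goals, with bounded states, for every $\theta\in\R$ and every initial value.

\medskip
\emph{The exceptional set is unavoidable.} Let $D=\R^2$, $\Omega\in\mathrm{FE}$ and $\Theta(\theta)=(\theta_1+\theta_1^3,\ \theta_2-\theta_1^2)^{\rm T}$. This mapping is a diffeomorphism of $\R^2$. We may take $\ell=1$ and
\[
\mu_1=s^3+s-z_1,\qquad\mu_2=(s-z_2)(s-z_2+1)^2-z_1^2 .
\]
If $\theta_1\ne0$, each of these has one real zero, and \eqref{law} converges from all initial values.

If $\theta_1=0$, then $\mu_2=(s-\theta_2)(s-\theta_2+1)^2$. The gradient-type law now fails for all $\hat\theta_{02}\le\theta_2-1$. The law \eqref{law} passes through the double zero and converges for all $\hat\theta_{02}\ne\theta_2-1$.

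No monotone polynomial estimator can handle the remaining value. Every sign polynomial for $\theta_2$ satisfies $P(\vartheta_2,N,N\Theta(\vartheta))=0$ for real $\vartheta$, and hence for complex $\vartheta$. The point $\vartheta=(\sqrt{-1},\,\theta_2-1)$ has $\Theta(\vartheta)=\Theta(\theta)$. So all sign polynomials vanish on the data at $s=\theta_2-1$, and Proposition~\ref{p2} applies.

\subsection{2-DOF robot manipulator}
The manipulator studied in \cite{GL,OGNPR} has $q=4$, $p=5$ and
\[
\Theta(\theta)=\big(\theta_2^2\theta_4+\theta_1^2(\theta_3+\theta_4),\ \theta_1\theta_2\theta_4,\ \theta_2^2\theta_4,\ \theta_2\theta_4,\ \theta_1(\theta_3+\theta_4)\big)^{\rm T}.
\]
This mapping is generically injective, since $\theta_1=\Theta_2/\Theta_4$, $\theta_2=\Theta_3/\Theta_4$, $\theta_4=\Theta_4/\theta_2$ and $\theta_3=\Theta_5/\theta_1-\theta_4$. The variety $X$ is the irreducible quadric $z_4(z_1-z_3)=z_2z_5$. Take $D$ dense, as in \cite{GL}. By Theorem~\ref{t2}(c),(d), for $\theta\notin Z$ no monotone polynomial estimator moves unless $\oO$ reaches rank five. Thus the finite excitation required in \cite{GL} is necessary for this model. In contrast, Theorem~\ref{t2}(d) relaxes it as soon as $p\ge q+2$.

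\section{Conclusion}
For noise-free regressions, a monotone polynomial estimator can remove a nonzero error in $\theta_i$ exactly when some sign polynomial for $\theta_i$ is nonzero at the initial estimate and the collected data. One law then does so at a prescribed exponential rate. For polynomial parameterizations on a dense domain, and parameters outside a proper algebraic set, this amounts to generic injectivity together with the excitation condition \eqref{exc}. Effective degree bounds for $P_i^*$ and the behaviour of the law under measurement noise remain open.

\end{document}
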